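# Open Defaults and Bounded Treewidth: Deciding Equality-Free Guarded Default Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we investigate first-order default logic when open defaults are applied to all ground terms, including Skolem terms, as Reiter proposed. We use inner Skolemization. We show that the infinite grounding of an equality-free guarded default theory reduces to a propositional default theory of bounded treewidth, and we give an algorithm that works on its infinite tree decomposition. Deciding whether such a theory has a consistent extension (Ext) turns out to be 3ExpTime-complete, and 2ExpTime-complete when arities and numbers of variables are bounded. For the standard description logics between ALC and SHOIQ we obtain a dichotomy: Ext is 2ExpTime-complete up to SHI, and $\Sigma^1_1$-complete once a functional role or a nominal is available. For a fixed equality-free guarded or SHI theory and a varying database, Ext is in $\Sigma^p_2$, and it is solvable in linear time on databases of bounded treewidth.

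## 1 Introduction

Default logic, due to Reiter [17], extends classical logic by rules that other information can block. A default $\alpha:\beta/\gamma$ yields $\gamma$ once $\alpha$ has been derived, provided that $\beta$ is consistent with the final set of beliefs. The belief sets that reproduce themselves in this way are called *extensions*. The defaults that motivated the logic, such as "birds normally fly", have free variables. Reiter interprets these *open* defaults by Skolemizing the theory and instantiating each default with every ground term. A default therefore also applies to individuals that are known to exist but have no name. We consider the problems of deciding whether a theory has a consistent extension (Ext) and of counting these extensions (#SE).

For propositional theories, Ext is $\Sigma^p_2$-complete [10]. For open defaults, even a decidable base logic does not guarantee decidability. Baader and Hollunder [2] proved that default consequence is undecidable over a description logic with functional attributes and agreements between attribute chains. They therefore restricted defaults to named individuals, and their result has become the usual reason for this restriction (see the discussion in [4]). To our knowledge, it has remained open whether the restriction is needed for the basic description logic ALC, or for the guarded fragment [1, 12].

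Treewidth suggests an approach. Meier et al. [14] expressed propositional Ext in monadic second-order logic. Fichte, Hecher, and Schindler [8] then gave an explicit dynamic programming algorithm on tree decompositions, which is linear in the theory and triple exponential in the treewidth. Their algorithm starts at the leaves and needs a finite theory, whereas the grounding of an open theory is usually infinite. This raises the question whether bounded treewidth, which makes finite default theories tractable, can also make open ones decidable.

*Contributions.* Under inner Skolemization (Section 2), we prove the following.

1. Ext for equality-free guarded default theories is 3ExpTime-complete. It is 2ExpTime-complete for every fixed bound $r\ge2$ on arities and numbers of variables. The number of consistent extensions is computable.
2. Ext is 2ExpTime-complete for the description logics from ALC to SHI. It is $\Sigma^1_1$-complete for ALC with one functional role, and for ALC with one nominal. Among the standard logics from ALC to SHOIQ, open defaults are thus decidable exactly when no constructor involves equality.
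3. For a fixed equality-free guarded or SHI theory, the unnamed individuals can be compiled away. A database is translated in linear time into a finite propositional default theory with the same answer to Ext, and bounded treewidth is preserved. The algorithm of [8] then applies.

*Related work.* The closest positive results concern stable models of logic programs. Eiter and Šimkus [7] use two-way tree automata for programs with function symbols, and Gottlob et al. [11] prove decidability for guarded existential rules. A stable model is a single set of atoms. An extension is a first-order theory, so prerequisites and justifications quantify over all its models. We handle this by combining the automata method of [7] with type elimination [16]. Translating default theories by treating their clausal consequences as atoms goes back to Ben-Eliyahu and Dechter [3]. Our syntax for Skolem terms follows the guarded clauses of [9]. The data complexity of function-free default logic was studied in [5].

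## 2 Default Logic

Formulas are first-order, and $\mathrm{Th}$ denotes deductive closure. A *default* $d$ has the form $\alpha:\beta_1,\dots,\beta_m/\gamma$ with $m\ge1$. It has the *prerequisite* $\alpha(d)=\alpha$, the *justifications* $\beta_j$, and the *conclusion* $\gamma(d)=\gamma$. A *default theory* $\langle W,D\rangle$ consists of a set of sentences and a set of defaults. It is *closed* if no default has free variables. Closed theories may be infinite.

**Definition 1.** Let $\langle W,D\rangle$ be closed. A set $E$ of sentences *blocks* a default if it contains the negation of one of its justifications. Let $D^E$ be the set of defaults not blocked by $E$. Let $\Gamma(E)$ be the least deductively closed set that contains $W$ and is closed under the rules $\alpha(d)/\gamma(d)$ for $d\in D^E$. Then $E$ is an *extension* if $E=\Gamma(E)$.

As in [8], we represent extensions by sets of defaults.

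**Definition 2.** For $S\subseteq D$, let $E(S)=\mathrm{Th}(W\cup\gamma(S))$. For $A\subseteq D$, let $\mathrm{gen}(A)$ be the least $S\subseteq A$ that contains every $d\in A$ with $\alpha(d)\in E(S)$. We call $S$ a *stable default set* if $E(S)$ is consistent and $S=\mathrm{gen}(D^{E(S)})$.

A default with conclusion $\bot$ is a *constraint*. It is *triggered* by $E$ if $E$ contains its prerequisite and does not block it. Statements marked with ⋆ are proved in full in the appendix. The first is standard.

**Lemma 1 (⋆).** *(a) The map $S\mapsto E(S)$ is a bijection from stable default sets to consistent extensions. (b) After adding constraints to a theory, the consistent extensions are exactly the previous ones that trigger none of the added constraints.*

**Open theories.** An open theory is finite and mentions at least one constant. We bring $W$ and the conclusions into negation normal form. Innermost first, we replace each of their subformulas $\exists\bar y\,\psi(\bar x,\bar y)$, with free variables $\bar x$, by $\psi(\bar x,\bar f(\bar x))$ for fresh function symbols $\bar f$. This is *inner Skolemization*. Prerequisites and justifications are not Skolemized. We then instantiate every default with all ground terms of the resulting signature. The extensions of the open theory are those of this closed theory.

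The semantics is sensitive to syntactic choices in Skolemization [2]. Reiter passes through prenex form, which may give Skolem functions other arguments. Our upper bounds hold for every Skolemization whose result is guarded in the sense below, and we make no claim about others. In our hardness proofs, only axioms $\forall x(\varphi(x)\to\exists y\,R(x,y))$ with $\varphi$ an atom or $\top$ are Skolemized, and on these the two conventions agree.

**Definition 3.** A literal is *flat* if its arguments are variables or constants. *Guarded formulas* contain no equality and are generated as follows.

- (G1) Flat literals, $\top$, and $\bot$ are guarded.
- (G2) Conjunctions and disjunctions of guarded formulas are guarded.
- (G3) If $\varphi$ is guarded, so are $\exists\bar y(G\wedge\varphi)$ and $\forall\bar y(G\to\varphi)$, where $G$ is a flat atom containing $\bar y$ and all free variables of $\varphi$. We allow $G=\top$ if $\bar y$ is a single variable and $\varphi$ has no other free variable.
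- (G4) If $\varphi(\bar x,y_1,\dots,y_m)$ is guarded, so is $\varphi(\bar x,f_1(\bar x),\dots,f_m(\bar x))$.

A formula is given with its derivation, and subformulas refer to that derivation. Negations are pushed inwards.

A default is *guarded* if its formulas are guarded and either it has at most one free variable, or its prerequisite has as a conjunct a flat atom, the *guard*, that contains all free variables of the default. A theory is *guarded* if all its sentences and defaults are. Its *rank* is the least $r\ge2$ that bounds all arities and the number of free variables of each subformula and default.

By (G4), inner Skolemization preserves guardedness and rank.

**Description logics.** ALC concepts are built from concept names with $\sqcap,\sqcup,\neg,\exists R.C$, and $\forall R.C$. We read them as formulas with one free variable. In an *ALC theory*, $W$ consists of inclusions $C\sqsubseteq C'$ and assertions $C(a)$ and $R(a,b)$, and each default consists of concepts applied to the same variable [2]. Such theories are guarded of rank 2. SHI adds transitive roles, role inclusions, and inverse roles. SHOIQ further adds nominals $\{o\}$ and qualified number restrictions, which subsume functional roles.

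**Example 1.** Let $W=\{P(a),\ P\sqsubseteq\exists R.P\}$ and $D=\{P:\forall R.\neg Q\,/\,Q\}$. The ground terms are $a,f(a),f(f(a)),\dots$, and the default applies to $t$ exactly if it does not apply to $f(t)$. There are two extensions, and only one contains $Q(a)$. If the default is restricted to the named individual $a$, then $Q(a)$ holds in the only extension.

Our upper bounds for Ext also cover entailment of a guarded sentence $\varphi$ over the symbols of the theory (for SHI, of a concept assertion). By Lemma 1(b), $\varphi$ lies in some consistent extension iff one remains after adding $\top:\neg\varphi/\bot$. It lies in all of them iff none remains after adding $\varphi:\top/\bot$.

## 3 Tree Decompositions for Open Default Theories

We adapt the labeled tree decompositions of [8] to infinite theories. It suffices to use the primal graph, so bags contain only propositional variables.

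**Tree decompositions.** A *labeled tree decomposition (LTD)* of a propositional default theory is a triple $(T,\chi,\delta)$. Here $T$ is a rooted, possibly infinite tree, and each node $t$ has a finite *bag* $\chi(t)$ of variables. The nodes whose bags contain a given variable are connected. The map $\delta$ *places* each formula of $W$ and each default at one node whose bag contains all its variables.

**Regular theories.** A *description* is a finite set of *kinds*, one of which is the root kind. Each kind specifies a finite set of variables, a finite default theory over them, and a finite list of children. Each child is given by a kind and a partial injection from its variables to those of the parent. We unfold the description from the root kind, identify variables along the injections, and keep all other variables distinct. This yields a default theory together with an LTD, and we call the theory *regular*.

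**Proposition 1 (⋆).** *Given a guarded default theory of size $n$ and rank $r$, one can compute in time $n^{O(r)}$ a description of a regular theory with bags of size $n^{O(r)}$, such that the consistent extensions of the two theories are in bijection. The same holds for SHI theories with $r=2$.*

*Proof (Idea).* We name all subformulas, which makes the theory universal, and then apply Herbrand's theorem. The node that introduces a term $f(\bar t)$ is attached below a node that contains $\bar t$. Atoms whose arguments never meet in a node can be made false. Because of the guards, all instances on such tuples are then irrelevant. ∎

## 4 Computing Stable Default Sets

Fix a propositional theory $\langle W,D\rangle$ with an LTD. The tables of [8] store the bag assignments that extend to models, together with counter-witnesses to minimality. On an infinite tree, we instead record the assignments that do *not* extend to a model, and we require a finite reason for each of them.

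A *row* is a pair $(t,q)$, where $q$ is an assignment to $\chi(t)$. For $S\subseteq D$, let $\mathrm{Ref}(S)$ be the set of rows $(t,q)$ such that no model of $E(S)$ extends $q$. For a set $Y$ of rows and a formula $\varphi$ over $\chi(t)$, we write $Y\models_t\varphi$ if $Y$ contains every row $(t,q)$ with $q\not\models\varphi$. Then

$$\mathrm{Ref}(S)\models_t\varphi\iff\varphi\in E(S).\tag{1}$$

Let $D^Y$ consist of the defaults $d$ such that $Y\not\models_{\delta(d)}\neg\beta$ for every justification $\beta$ of $d$. Let $\mathrm{Cl}(Y)$ be the set of rows that have a finite derivation by the following rules. The set $Y$ enters only through $D^Y$.

- (R1) Derive $(t,q)$ if $q$ falsifies a formula of $W$ placed at $t$.
- (R2) For a neighbor $u$ of $t$, derive $(t,q)$ from the set of all rows $(u,q')$ such that $q'$ agrees with $q$ on $\chi(t)\cap\chi(u)$.
- (R3) For $d\in D^Y$ placed at $t$ and $q\not\models\gamma(d)$, derive $(t,q)$ from the set of all rows $(t,q')$ with $q'\not\models\alpha(d)$.

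**Lemma 2 (⋆).** *The map $S\mapsto\mathrm{Ref}(S)$ is a bijection from the stable default sets to the sets $Y$ that satisfy $Y=\mathrm{Cl}(Y)$ and omit some row of the root.*

**Theorem 1 (⋆).** *For a regular theory with a description of size $s$ and bags of size at most $k$, Ext is decidable in time $2^{(s2^k)^{O(1)}}$. The number of consistent extensions is finite, $\aleph_0$, or $2^{\aleph_0}$, and it is computable.*

*Proof (Idea).* A two-way alternating tree automaton reads $Y$. It checks locally that $Y$ is closed under the rules, and it follows a derivation of every row of $Y$ through the tree. Its acceptance condition excludes infinite derivations. ∎

Proposition 1 and Theorem 1, with $s,k\le n^{O(r)}$, give our main upper bound.

**Theorem 2.** *For guarded default theories of size $n$ and rank $r$, Ext is decidable in time $2^{2^{n^{O(r)}}}$, and #SE is computable. The same holds for SHI theories with $r=2$.*

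A *database* is a finite set of atoms whose arguments are constants. Its treewidth is that of the graph joining constants that occur in a common atom.

**Theorem 3 (⋆).** *Fix a guarded or SHI theory $\langle W,D\rangle$. Every database $\mathcal A$ over its predicates can be translated in linear time into a finite propositional default theory that has a consistent extension iff $\langle W\cup\mathcal A,D\rangle$ has one. The primal treewidth of the output is bounded by a function of the treewidth of $\mathcal A$.*

*Hence, with $\mathcal A$ as the input, Ext is in $\Sigma^p_2$ and is solvable in linear time on databases of bounded treewidth. It is $\Sigma^p_2$-hard for some fixed ALC theory.*

*Proof (Idea).* Each infinite subtree of unnamed individuals meets the rest of the theory in boundedly many atoms. We replace it by a finite theory with the same behavior on these atoms. ∎

## 5 Hardness and the Role of Equality

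The next theorem shows that no exponential can be removed from Theorem 2.

**Theorem 4 (⋆).** *Ext is 2ExpTime-hard for ALC theories and 3ExpTime-hard for guarded theories.*

*Proof (Idea).* The defaults write a computation of an alternating Turing machine onto the tree of Skolem terms. A justification asks for a model that exhibits a mismatch between consecutive configurations. ∎

Equality destroys decidability, even where it is harmless for classical reasoning.

**Theorem 5 (⋆).** *Ext is in $\Sigma^1_1$ for all open default theories. It is $\Sigma^1_1$-hard for ALC with one functional role, and for ALC with one nominal.*

*Proof (Idea).* Two Skolem terms $f(t)$ and $g(t)$ may be equal in some models and different in others. Where they are equal, the subtrees of terms rooted at them coincide. One consistency test can therefore compare two infinite subtrees position by position, which yields a grid. ∎

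The theory with one nominal is guarded of rank 2 except for a single equality atom, so equality cannot be allowed in Theorem 2. Together, Theorems 2, 4, and 5 give the classification.

**Corollary 1.** *(a) Ext is 3ExpTime-complete for guarded default theories, and 2ExpTime-complete for those of rank at most $r$, for each fixed $r\ge2$.*

*(b) Let $\mathcal L$ extend ALC by any selection of transitive roles, role inclusions, inverse roles, nominals, functional roles, and qualified or unqualified number restrictions. Ext for $\mathcal L$ is 2ExpTime-complete if the selection is among the first three, and $\Sigma^1_1$-complete otherwise.*

## 6 Conclusion

We have shown that, over the equality-free guarded fragment and over SHI, defaults need not be restricted to named individuals to obtain decidability. Under inner Skolemization, the relevant part of the grounding has bounded treewidth. Moreover, the data complexity of Ext is no higher than the complexity of propositional default logic.

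We leave open the case of Skolemizations that destroy guardedness, and of prerequisites that contain arbitrary conjunctive queries. Since our undecidability proof uses constraints, it would also be interesting to settle credulous and skeptical reasoning for normal defaults over ALC with functional roles or nominals.

## A Equivalence of Stable Default Sets and Extensions

*Proof of Lemma 1.* (a) We first show that $\Gamma(E)=E(\mathrm{gen}(D^E))$. The right side contains $W$ and is closed under the rules of $D^E$, so it contains $\Gamma(E)$. Conversely, let $S=\{d\in D^E:\alpha(d)\in\Gamma(E)\}$. Then $E(S)\subseteq\Gamma(E)$, so $S$ has the closure property of Definition 2. Hence $\mathrm{gen}(D^E)\subseteq S$, which gives the other inclusion. It follows that $E\mapsto\mathrm{gen}(D^E)$ and $S\mapsto E(S)$ are mutually inverse maps between consistent extensions and stable default sets.

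(b) A consistent extension triggers no constraint of its theory. Now suppose that $E$ triggers none of the added constraints. Then every subset of $E$ is closed under those of them that $E$ does not block. So $\Gamma(E)=E$ holds with the constraints iff it holds without them. ∎

Call two closed theories with corresponding defaults *similar* if, for every set $S$ of defaults, they agree on whether $E(S)$ is consistent, which defaults have their prerequisite in $E(S)$, and which defaults $E(S)$ blocks. By Definition 2, similar theories have corresponding stable default sets. Throughout, we distinguish instances of open defaults by the default and the tuple of terms that produce them.

## B Construction of the Tree Decomposition

We prove Proposition 1. Assume that the input has been Skolemized, and call its function symbols, constants, and ground terms *old*.

**Step 1: Normal form.** Consider every subformula $\psi(\bar x)$ of a sentence of $W$, a conclusion, a justification, or a negated prerequisite. Take a fresh predicate for it, and write $[\psi]$ for this predicate applied to $\bar x$. Let $\Phi$ consist of $[\psi]$ for $\psi\in W$ and the universal closures of the following axioms, where the $\bar h$ are fresh function symbols.

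| $\psi$ | axiom |
|---|---|
| as in (G1) | $[\psi]\to\psi$ |
| $\varphi_1\circ\varphi_2$ with $\circ\in\{\wedge,\vee\}$ | $[\psi]\to[\varphi_1]\circ[\varphi_2]$ |
| $\forall\bar y(G\to\varphi)$ | $G\to([\psi]\to[\varphi])$ |
| $\exists\bar y(G\wedge\varphi)$ | $[\psi]\to G\wedge[\varphi]$, with $\bar h(\bar x)$ substituted for $\bar y$ |
| $\varphi(\bar x,\bar f(\bar x))$ | $[\psi]\to[\varphi]$, with $\bar f(\bar x)$ substituted for $\bar y$ |

By induction, $\Phi\models[\psi]\to\psi$. Conversely, every model of $W$ expands to a model of $\Phi$ in which each $[\psi]$ is equivalent to $\psi$: let the $\bar h$ select witnesses. Thus, for every set $\Psi$ of instances of these subformulas on old terms, $W\cup\Psi$ is satisfiable iff $\Phi\cup[\Psi]$ is.

Replace each default by

$$G\wedge\neg[\neg\alpha]\;:\;[\beta_1],\dots,[\beta_m]\;/\;[\gamma],$$

where $G$ is its guard, or $\top$ if it has at most one variable. Instantiate it with *old terms only*. By the preceding paragraph, the new theory is similar to the original one. The conjunct $G$ changes nothing, because it follows from $\alpha$, and $\Phi\cup[\gamma(S)]$ entails $W\cup\gamma(S)$.

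Every axiom now has the form $\forall\bar x(G\to\theta)$. Here $\theta$ is quantifier-free, and each of its terms is a variable of $\bar x$, a constant, or of the form $f(\bar x)$. Either $G$ is a flat atom containing all of $\bar x$, or $G=\top$ and $|\bar x|\le1$.

**Step 2: Transitivity.** For SHI, leave role inclusions and transitivity axioms unchanged in Step 1. Role inclusions already have the required form. We remove transitivity in the standard way.

Let $\sqsubseteq^*$ be the closure of the role inclusions under inversion, reflexivity, and transitivity. The inverse of a transitive role also counts as transitive. Outside role axioms, roles occur negatively only in axioms $R(x,y)\to([\psi]\to[\varphi])$, where $\psi$ is in $x$ and $\varphi$ is in $y$. For each such axiom and each transitive $R'\sqsubseteq^*R$, take a fresh unary predicate $Z$ and add

$$R'(x,y)\to\big(([\psi]\vee Z(x))\to Z(y)\big),\qquad Z(y)\to[\varphi].$$

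Then delete the transitivity axioms.

A model of the previous axioms satisfies the new ones if $Z$ denotes the $R'$-successors of elements that satisfy $[\psi]$. Conversely, take a model of the new axioms and enlarge each role $R$ by the transitive closures of all transitive $R'\sqsubseteq^*R$. This satisfies all role axioms. Each added pair is joined by an $R'$-path, along which $[\psi]$ forces $Z$ and hence $[\varphi]$. So all previous axioms hold. Neither transformation changes the predicates $[\psi]$ or falsifies a fact. The theories are therefore similar, also in the presence of a database.

**Step 3: The tree.** Add one fresh binary function symbol, and instantiate the axioms with all ground terms. The axioms are universal, the defaults are quantifier-free, and there is no equality. By Herbrand's theorem, we may read the ground atoms as propositional variables.

Let $K$ be the set of constants. We construct nodes, each with a *term bag*, by induction on the depth of terms. Every term is *born* at exactly one node. The constants are born at the root, whose term bag is $K$. Let $\bar t$ be a nonempty tuple of terms that are already born, and let $N(\bar t)$ be the set of all terms $f(\bar t)$. If this set is nonempty, there are two cases.

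- Suppose that $\bar t$ lies in the term bag of the birth node $u$ of one of its entries. Then $u$ gets a child $v(\bar t)$ with term bag $K\cup\bar t\cup N(\bar t)$, at which the terms of $N(\bar t)$ are born.
- Otherwise, each $t'\in N(\bar t)$ is *detached*. It is born at a node of its own, with term bag $K\cup\{t'\}$.

The terms born at a node are deeper than the other terms of its bag. So in the first case, $u$ is the birth node of all deepest entries of $\bar t$, and it is unique.

We count the detached terms. A term with a unary outermost symbol is never detached. For a symbol $f$ of arity at least 2, let $t_0$ be an old constant and $t_{i+1}=f(t_i,\dots,t_i)$. Then $f(t_i,t_{i+2},\dots,t_{i+2})$ is detached for every $i\ge1$. Hence the fresh binary symbol gives infinitely many detached terms that are not old. There are infinitely many old detached terms if some old function symbol has arity at least 2, and none otherwise.

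Attach to the root an infinite path, the *spine*, whose nodes have term bag $K$. To each spine node, attach the birth node of one detached term that is not old and, if they exist, of one that is old. Use each detached term once. This completes the tree.

A term in a bag is either born there or lies in the parent's bag. So the nodes containing any given set of terms are connected. Call a tuple *covered* if it lies in some term bag. By moving upwards, we see that a nonempty covered tuple lies in the bag of the birth node of one of its entries. Thus the first case above applies exactly to covered tuples.

Let $\chi(v)$ be the set of atoms whose arguments lie in the term bag of $v$. An atom is *local* if it lies in some $\chi(v)$. Keep only the instances of axioms and defaults on covered tuples $\bar t$. Place an instance at $v(\bar t)$ if its axiom contains a function symbol of positive arity. Place every other instance at the birth node of the deepest entries of $\bar t$, or at the root if $\bar t$ is empty. This is an LTD of the *covered theory*.

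**Step 4: Uncovered instances are irrelevant.** An uncovered tuple has at least two entries. So every instance on it has a guard, and this guard is a nonlocal atom. Any model of the covered axioms therefore becomes a model of all axioms when the nonlocal atoms are made false. For a set $S$ of covered defaults, this has two consequences.

1. The full and the covered theory agree on the consistency of $E(S)$, and on which formulas over local atoms it contains.
2. If $E(S)$ is consistent, it contains no prerequisite of an uncovered default.

Let $S$ be stable in the covered theory. By (1) and (2), it is closed under all unblocked defaults of the full theory. By (1), no proper subset is closed. So $S$ is stable in the full theory.

Conversely, let $S$ be stable in the full theory. Let $S'$ be generated by the covered defaults that $E(S)$ does not block. Then $S'\subseteq S$, so $E(S')$ is consistent. By (2), $S'$ is closed under all unblocked defaults, and hence $S'=S$. By (1), $S$ is stable in the covered theory.

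**Step 5: Regularity and size.** The kind of $v(\bar t)$ records the length of $\bar t$, which entries are which constants, which entries are equal, and which are old. There are at most four further kinds: the root, the spine, and the two sorts of detached nodes. A kind determines, up to renaming, the term bag, its old terms, and the terms born there. Hence it determines the placed instances and the children.

A term bag has $n^{O(1)}$ elements, and all tuples involved have length at most $r$. So there are $n^{O(r)}$ kinds, each with $n^{O(r)}$ atoms, instances, and children, and they can be listed within this time. Lemma 1(a) turns the correspondence between stable default sets into the required bijection. ∎

## C Proof of Correctness

*Proof of Lemma 2.* We use two claims.

*Claim 1. If $X$ is closed under (R1) and (R2), and $X\models_{\delta(d)}\gamma(d)$ for all $d\in S$, then $\mathrm{Ref}(S)\subseteq X$.*

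Let $(t,q)\notin X$. By (R2), every neighbor of $t$ has a row outside $X$ that agrees with $q$. Continuing outwards from $t$, choose one row outside $X$ at each node so that adjacent rows agree. By connectedness, these rows define a single assignment. It extends $q$ and satisfies $W$ and $\gamma(S)$. Hence $(t,q)\notin\mathrm{Ref}(S)$.

*Claim 2. For every $Y$, we have $\mathrm{Cl}(Y)=\mathrm{Ref}(\mathrm{gen}(D^Y))$.*

The right side is closed under (R1) and (R2). By (1) and the definition of $\mathrm{gen}$, it is closed under (R3). This gives "$\subseteq$".

For the converse, let $S=\{d\in D^Y:\mathrm{Cl}(Y)\models_{\delta(d)}\alpha(d)\}$. By (R3) and Claim 1, $\mathrm{Ref}(S)\subseteq\mathrm{Cl}(Y)$. If $d\in D^Y$ and $\alpha(d)\in E(S)$, then (1) and this inclusion give $d\in S$. So $\mathrm{gen}(D^Y)\subseteq S$, and $\mathrm{Ref}(\mathrm{gen}(D^Y))\subseteq\mathrm{Ref}(S)\subseteq\mathrm{Cl}(Y)$.

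We now prove the lemma. Whenever $Y=\mathrm{Ref}(S)$, equation (1) gives $D^Y=D^{E(S)}$, and $Y$ omits a row of the root iff $E(S)$ is consistent.

If $S$ is stable and $Y=\mathrm{Ref}(S)$, then $S=\mathrm{gen}(D^Y)$. So $Y$ determines $S$, and $\mathrm{Cl}(Y)=Y$ by Claim 2. Conversely, let $Y=\mathrm{Cl}(Y)$ omit a row of the root, and put $S=\mathrm{gen}(D^Y)$. Then $Y=\mathrm{Ref}(S)$ by Claim 2. Hence $S=\mathrm{gen}(D^{E(S)})$ and $E(S)$ is consistent. ∎

## D Proof of Runtime Guarantees

We use two results on automata over infinite trees.

- (Vardi [18].) For a two-way alternating parity automaton of size $m$ on $b$-ary trees, one can construct an equivalent nondeterministic tree automaton and decide emptiness in time $2^{(mb)^{O(1)}}$.
- (Niwiński [15].) The set of trees accepted by a nondeterministic Rabin or parity automaton is finite, countably infinite, or of size $2^{\aleph_0}$, and its cardinality is computable.

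*Proof of Theorem 1.* We encode a set $Y$ of rows as a labeled $(s+2^k)$-ary tree. A node $t$ of $T$ is labeled with its kind, its parent's kind, and its position among its siblings. Its first children are its children in $T$. Child number $s+i$ carries a bit that tells whether the $i$-th row of $t$ lies in $Y$. All other nodes are blank. Each $Y$ has exactly one encoding, and an automaton of size polynomial in $s+2^k$ recognizes the encodings.

For each assignment $q$ we use states $\mathrm{in}_q$, $\mathrm{out}_q$, and $\mathrm{der}_q$. The first two move to the bit for $q$ and test it. From $t$, the automaton can thus test the membership in $Y$ of any row of $t$ or of a neighbor. Closure of $Y$ under the rules with a conclusion at $t$, including the condition $d\in D^Y$, is a Boolean formula in these tests. The formula has size polynomial in $s+2^k$ and depends only on the label of $t$.

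The automaton checks that the input is an encoding and that $Y$ omits a row of the root. It visits every node $t$ of $T$, checks closure there, and starts a copy in state $\mathrm{der}_q$ for each $(t,q)\in Y$. In state $\mathrm{der}_q$ at $t$, it chooses a rule with conclusion $(t,q)$. If the rule is (R3), it tests that $d\in D^Y$. It then sends a copy in state $\mathrm{der}_{q'}$ to $u$ for every premise $(u,q')$.

A run is accepting if none of its infinite branches remains in the states $\mathrm{der}_q$. This is a parity condition. Rules have finitely many premises, so by König's lemma it says that all chosen derivations are finite.

The closure test ensures $\mathrm{Cl}(Y)\subseteq Y$, and the derivations ensure $Y\subseteq\mathrm{Cl}(Y)$. Conversely, both checks succeed if $Y=\mathrm{Cl}(Y)$. By Lemmas 1 and 2, the accepted trees are in bijection with the consistent extensions. The automaton has size $(s2^k)^{O(1)}$, so the two cited results give the theorem. ∎

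For Theorem 3 we need a replacement lemma. Unions of default theories are taken componentwise.

**Lemma 3.** *Let $P$ be a possibly infinite propositional default theory and $V$ a finite set of variables. There is a finite theory $P^*$ over $V$ and fresh variables such that, for every propositional theory $Q$ that shares with $P$ and $P^*$ only variables of $V$, the theory $Q\cup P$ has a consistent extension iff $Q\cup P^*$ has one.*

*Proof.* Write $Q=\langle W_0,D_0\rangle$ and $P=\langle W_1,D_1\rangle$, and include $V$ in the languages of both. We identify equivalent formulas over $V$, so there are finitely many. For a deductively closed set $C$, let $\pi(C)$ be its strongest consequence over $V$. An assignment to $V$ extends to a model of $C$ iff it satisfies $\pi(C)$.

For $A\subseteq D_1$ and a formula $U$ over $V$, let $C_A(U)$ be the closure of $W_1\cup\{U\}$ under deduction and the rules $\alpha(d)/\gamma(d)$ for $d\in A$. Put $o_A(U)=\pi(C_A(U))$. A *behavior* is a pair $(Z,o)$ such that $Z$ is a satisfiable formula over $V$ and, for some $A$, we have $o=o_A$ and $A=D_1^{C_A(Z)}$. There are finitely many behaviors.

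For $A_0\subseteq D_0$ and a map $o$, let $C_0(A_0,o)$ be the closure of $W_0$ under deduction, the rules of $A_0$, and all rules $U/o(U)$.

Fix $A_0$ and $A$, and let $C$ be the closure of $W_0\cup W_1$ under deduction and the rules of $A_0\cup A$. Put $C_0=C_0(A_0,o_A)$ and $Z=\pi(C_0)$. The set $C$ is closed under the rules $U/o_A(U)$. So it contains $C_0$, hence $Z$, and hence $C_A(Z)$.

Moreover, $o_A(Z)$ lies in $C_0$ and entails $Z$, so $\pi(C_A(Z))=Z$. Every model of one of $C_0$ and $C_A(Z)$ therefore combines with a model of the other. Thus $\mathrm{Th}(C_0\cup C_A(Z))$ is conservative over both sets. In particular, it is closed under the rules of $A_0\cup A$, and so it equals $C$.

Now $Q\cup P$ has a consistent extension iff, for some $A_0$ and $A$, the set $C$ is consistent and leaves exactly these defaults unblocked. By conservativity, this is equivalent to the following condition:

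> (∗) For some behavior $(Z,o)$ and some $A_0\subseteq D_0$, the set $C_0=C_0(A_0,o)$ satisfies $\pi(C_0)=Z$ and $A_0=D_0^{C_0}$.

The theory $P^*$ has a fresh variable $x_b$ for each behavior $b=(Z,o)$, and one axiom stating that exactly one $x_b$ is true. This axiom is $\bot$ if there is no behavior. The defaults are

$$\top:x_b/x_b,\qquad x_b\wedge U:\top/o(U),\qquad x_b:\neg Z/\bot,\qquad x_b\wedge\neg q:\top/\bot.$$

Here $U$ ranges over the formulas over $V$, and $q$ over the models of $Z$, written as conjunctions of literals.

A consistent extension of $Q\cup P^*$ contains exactly one $x_b$, which the first group of defaults chooses freely. The second group then supplies the rules $U/o(U)$. No constraint of the last two groups is triggered iff the strongest consequence over $V$ is $Z$. Hence $Q\cup P^*$ has a consistent extension iff (∗) holds. ∎

*Proof of Theorem 3.* Apply Steps 1 and 2 of Appendix B to the fixed theory, and leave the facts of $\mathcal A$ unchanged. Let $K$ now contain only the constants of the fixed normal form. The constants of $\mathcal A$ count as old.

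In Step 3, replace the root by several *top bags*: the set $K$ and, for each fact, $K$ together with the arguments of that fact. A tuple of constants is covered if it lies in a top bag. As before, a covered tuple $\bar t$ with $N(\bar t)\neq\emptyset$ gets one node $v(\bar t)$, and an uncovered tuple yields detached terms. The rest of Step 3 and the argument of Step 4 are unchanged.

The covered theory now consists of a finite core and several pieces. The core contains $\mathcal A$ and the covered instances that involve only constants. There is one piece for the subtree of each $v(\bar t)$ with $\bar t$ a tuple of constants. It shares with the rest only atoms over $K\cup\bar t$. One further piece consists of the spine and everything attached to it, and shares only atoms over $K$.

There are $O(|\mathcal A|+1)$ covered tuples of constants of length at most $r$. They can be listed without repetition in linear time by radix sort. Up to renaming, the pieces come from a finite list that depends only on $\langle W,D\rangle$. Their replacements from Lemma 3 can therefore be built into the algorithm. Replacing the pieces one at a time yields the finite theory in linear time.

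Take a tree decomposition of $\mathcal A$, and replace each bag $B$ by the atoms over $K\cup B$. The arguments of each fact lie in a common bag, so every instance of the core and the shared atoms of every piece lie in a new bag. For each piece, attach a leaf that holds its shared atoms and its fresh variables. This bounds the primal treewidth of the output. The semi-primal treewidth used in [8] is larger by at most one. The two upper bounds now follow from [10] and [8].

For hardness, let $W=\{T\sqsubseteq\forall N.\neg T,\ \neg T\sqsubseteq\forall N.T,\ \mathit{Goal}(a)\}$, and take the defaults

$$X:T/T,\qquad X:\neg T/\neg T,\qquad \mathit{Goal}:\forall R.(\forall R_1.T\sqcup\forall R_2.T\sqcup\forall R_3.T)/\bot.$$

For a 3-CNF $\varphi(\bar x,\bar y)$, the database has a constant for each literal and each clause. It contains $N(v,\neg v)$ for each variable $v$, and $X(v)$ for each $v\in\bar x$. For each clause $c$ with literals $l_1,l_2,l_3$, it contains $R(a,c)$ and the facts $R_i(c,l_i)$. The first two defaults choose an assignment to $\bar x$. The constraint is triggered iff this assignment extends to a model of $\varphi$. So a consistent extension exists iff $\exists\bar x\forall\bar y\,\neg\varphi$ holds, which is $\Sigma^p_2$-hard to decide. ∎

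## E Proof of Hardness

An instance of *tree tiling* consists of a finite set $L$ of labels, a label $\ell_0$, relations $H_0,H_1,V\subseteq L^2$, and a number $N\ge1$. A solution is a map $\lambda:\{0,1\}^*\to L$ such that $\lambda(\varepsilon)=\ell_0$ and, for all words $w$,

- $(\lambda(w),\lambda(we))\in H_e$ for $e\in\{0,1\}$, and
- $(\lambda(w),\lambda(wu))\in V$ for all words $u$ of length $2^N$.

**Lemma 4.** *Tree tiling is 2ExpTime-hard if $N$ is given in unary, and 3ExpTime-hard if $N=2^n$ with $n$ given in unary.*

*Proof.* The two classes equal alternating exponential and alternating double exponential space [6]. Take an alternating machine and an input $x$ on which all computations halt and use fewer than $2^N-2$ cells, where $N$ is polynomial or exponential in $|x|$, respectively. Each configuration has successors numbered 0 and 1, and a halting configuration is its own successor. The machine accepts iff the existential player can avoid rejecting configurations forever.

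Write a configuration as a *block* of length $2^N$ that begins with its only occurrence of a marker $\#$. In a sequence of blocks, each symbol of successor $e$ is a function $\mathrm{next}_e$ of the three symbols around the same position in the preceding block. This function returns $\#$ iff the middle symbol is $\#$.

A label consists of:

- a window with the previous, current, and next symbol, containing no rejecting state;
- the move $e$ that produced the current block;
- a bit telling whether a universal state has occurred in the current block so far;
- the block number, capped at 3, and in the first block the position, capped at $|x|+1$.

The label $\ell_0$ describes the initial marker. The relation $H_b$ requires that the windows overlap, that the bit and the counters are updated correctly, and that $e$ changes only at a marker. At a marker that follows a block with a universal state, it requires $e=b$. It also requires the first block to spell the initial configuration, followed by any number of blanks.

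The relation $V$ requires that the current symbol of the second label is $\mathrm{next}_e$ of the window of the first, where $e$ is taken from the second label. If the first label is $\ell_0$, the second must have block number 2.

In a solution, the second marker of every branch is thus at depth $2^N$, and markers occur exactly at the multiples of $2^N$. Each block is a successor of the preceding one, and both successors occur after a universal configuration. So a solution yields a winning strategy. Conversely, writing a winning strategy along the branches gives a solution. ∎

*Proof of Theorem 4.* We reduce from tree tiling, first with $N$ in unary. Let $W$ contain $P_{\ell_0}(a)$, the axioms $P_\ell\sqcap P_{\ell'}\sqsubseteq\bot$ for $\ell\ne\ell'$, and $\top\sqsubseteq\exists R_e.\top$ for $e\in\{0,1\}$. The Skolem functions $f_0,f_1$ identify the ground terms with binary words.

Concept names $X_1,\dots,X_N$ hold a counter. Let $I_i$ be the exclusive disjunction of $X_i$ and $X_1\sqcap\dots\sqcap X_{i-1}$. The axioms $I_i\sqsubseteq\forall R_e.X_i$ and $\neg I_i\sqsubseteq\forall R_e.\neg X_i$ increment the counter modulo $2^N$ along both roles. Its value at $a$ is left open.

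Let $\mathit{Zero}=\neg X_1\sqcap\dots\sqcap\neg X_N$ and $\mathit{Next}_\ell=\forall R_0.T_\ell\sqcup\forall R_1.T_\ell$. Add the axioms

$$T_\ell\sqcap\neg \mathit{Zero}\sqsubseteq \mathit{Next}_\ell,\qquad T_\ell\sqcap \mathit{Zero}\sqsubseteq P_\ell.$$

The defaults are $\top:P_\ell/P_\ell$ for $\ell\in L$, together with the constraints

- $P_\ell:\forall R_e.P_{\ell'}/\bot$ for $(\ell,\ell')\notin H_e$, and
- $P_\ell:\mathit{Zero}\sqcap \mathit{Next}_{\ell'}/\bot$ for $(\ell,\ell')\notin V$.

For a labeling $\lambda$ with $\lambda(a)=\ell_0$, let $E_\lambda$ be the deductive closure of $W$ and all atoms $P_{\lambda(t)}(t)$. It has Herbrand models in which $R_e$ is the graph of $f_e$, all $T_\ell$ are empty, and the counter is the depth plus an arbitrary offset. In particular, every partial labeling that agrees with $\ell_0$ at $a$ is consistent with $W$. So the extensions of the theory without constraints are exactly the sets $E_\lambda$.

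The justification $\forall R_e.P_{\ell'}$ at $t$ is consistent with $E_\lambda$ iff $\lambda(f_e(t))=\ell'$. We claim that $\mathit{Zero}\sqcap\mathit{Next}_{\ell'}$ at $t$ is consistent with $E_\lambda$ iff some descendant of $t$ at distance $2^N$ has label $\ell'$.

In any model of this justification, $T_{\ell'}$ propagates along some path of Skolem terms until the counter returns to zero. This takes exactly $2^N$ steps. The last term satisfies $P_{\ell'}$, so by disjointness it has label $\ell'$. Conversely, given such a descendant, take the Herbrand model whose counter is zero at $t$. Make $T_{\ell'}$ true exactly on the path to that descendant, excluding $t$. This proves the claim.

Hence $E_\lambda$ triggers no constraint iff $\lambda$ is a solution. Lemma 1(b) gives the first statement.

For $N=2^n$, we change only the counter. Use two constants $0$ and $1$, both labeled $\ell_0$, so that the terms form two copies of the binary tree. The bits at $x$ are the atoms $X(x,\bar y)$ with $\bar y\in\{0,1\}^n$. Guards $I$ and $J$ are generated by the axioms $I(x,\bar0)$ and $R_e(x,x')\to J(x,x',\bar0)$. For each of the last $n$ positions of $I$ and $J$, a further axiom states that an atom with 0 in that position implies the same atom with 1 there.

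For $0\le j<n$, let $\bar p=(\bar z,0,1^j)$ and $\bar p'=(\bar z,1,0^j)$, where $\bar z$ consists of $n-j-1$ variables. These patterns describe all pairs of consecutive indices. We use a carry predicate $C$, a predicate $Z$ for "all bits so far are zero", and the axioms

$$C(x,\bar0),\qquad Z(x,\bar0)\leftrightarrow\neg X(x,\bar0),\qquad \mathit{Zero}(x)\leftrightarrow Z(x,\bar1),$$

$$I(x,\bar p)\to\big(C(x,\bar p')\leftrightarrow (C(x,\bar p)\wedge X(x,\bar p))\big),$$

$$I(x,\bar p)\to\big(Z(x,\bar p')\leftrightarrow (Z(x,\bar p)\wedge\neg X(x,\bar p'))\big),$$

$$J(x,x',\bar y)\to\big(X(x',\bar y)\leftrightarrow (X(x,\bar y)\oplus C(x,\bar y))\big).$$

These axioms are guarded and have polynomial size. They are universal, so they introduce no Skolem functions. In every model they increment a $2^n$-bit counter from $t$ to $f_e(t)$, and they have Herbrand models with any offset. The preceding argument used nothing else about the counter. ∎

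*Proof of Theorem 5.* By compactness, $d\in\mathrm{gen}(A)$ iff $d$ ends a finite sequence of defaults from $A$ in which each prerequisite follows from $W$ and the earlier conclusions. So stability is an arithmetical property of $S$, and Ext is in $\Sigma^1_1$.

For hardness we use recurring tilings, whose existence is $\Sigma^1_1$-complete [13]. The input consists of a finite set $\Theta$, relations $H,V\subseteq\Theta^2$, and $s_0\in\Theta$. The question is whether some $\tau:\mathbb N^2\to\Theta$ satisfies $(\tau(i,j),\tau(i+1,j))\in H$ and $(\tau(i,j),\tau(i,j+1))\in V$ for all $i,j$, and $\tau(i,0)=s_0$ for infinitely many $i$. By shifting, we may also require $\tau(0,0)=s_0$.

*Labels.* There is a blank label $\square$. The other labels are triples in $\{0,1\}\times\Theta\times(\Theta\cup\{*\})$, which hold the parity of the column, the tile, and the tile below. A *base label* has third component $*$. Let $\ell_0=(0,s_0,*)$. A pair $(\ell,\ell')$ is

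- *$f$-bad* if $\ell=(p,\cdot,*)$ and $\ell'$ is not of the form $(1-p,\cdot,*)$;
- *$g$-bad* if $\ell=(p,s,\cdot)$ and $\ell'$ is not of the form $(p,s',s)$ with $(s,s')\in V$;
- a *$p$-conflict* if $\ell=(p,\cdot,s)$ and $\ell'=(1-p,s',\cdot)$, where $s\in\Theta$ and $(s,s')\notin H$.

*The theory.* Let $W$ contain $P_{\ell_0}(a)$ and

$$A\sqsubseteq\exists F.\top,\qquad B\sqsubseteq\exists F.\top,\qquad T_p\sqsubseteq B\sqcap\forall F.T_p\quad(p\in\{0,1\}).$$

Add $T_p\sqcap P_\ell\sqcap P_{\ell'}\sqsubseteq\bot$ for each $p$-conflict $(\ell,\ell')$. Finally, either declare $F$ functional or add $A\sqcap B\sqsubseteq\forall F.\{o\}$. Let $f$ and $g$ be the Skolem functions of the axioms for $A$ and $B$. In both versions, $A(x)\wedge B(x)$ entails $f(x)=g(x)$.

For a concept name $Q$, put $Q^f=\neg A\sqcup\exists F.Q$ and $Q^g=\neg B\sqcup\exists F.Q$. Put $M_p=A\sqcap B\sqcap\forall F.T_p$, and let $O_\ell$ be the conjunction of all $\neg P_{\ell'}$ with $\ell'\neq\ell$. The defaults are:

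1. $\top:O_\ell/P_\ell$ for every label $\ell$;
2. $P_{(p,s_0,*)}:\top/\mathit{Rec}$ for both $p$, and $\mathit{Rec}^f:\top/\mathit{Rec}$;
3. $P_\ell\sqcap P_{\ell'}^{\,h}:\top/\bot$ for $h\in\{f,g\}$ and every $h$-bad pair $(\ell,\ell')$;
4. $P_\ell\sqcap\neg M_p:\top/\bot$ for every base label $\ell$ of parity $p$;
5. $P_\ell:\neg \mathit{Rec}/\bot$ for every base label $\ell$.

*Extensions without constraints.* Let $U$ be a set of ground atoms over the predicates $P_\ell$ and $\mathit{Rec}$ that contains $P_{\ell_0}(a)$. The Herbrand structure in which exactly $U$ is true satisfies $W$. It still does after adding $A(t)$ and $F(t,f(t))$ for one term $t$, or instead $B(t)$ and $F(t,g(t))$. So for each of these predicates $Q$ and $h\in\{f,g\}$,

$$W\cup U\models Q(t)\iff Q(t)\in U,\qquad W\cup U\models Q^h(t)\iff Q(h(t))\in U.\tag{2}$$

Moreover, $O_\ell(t)$ is consistent with $W\cup U$ iff $U$ gives $t$ no label other than $\ell$.

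It follows that the extensions under groups 1 and 2 are exactly the sets $E_\lambda=\mathrm{Th}(W\cup U_\lambda)$. Here $\lambda$ is any labeling of the terms with $\lambda(a)=\ell_0$. The set $U_\lambda$ consists of all atoms $P_{\lambda(t)}(t)$, and of the atoms $\mathit{Rec}(t)$ such that $f^m(t)$ has a label $(\cdot,s_0,*)$ for some $m\ge0$. By Lemma 1(b), it remains to show that some $E_\lambda$ triggers no constraint iff a recurring tiling exists. Write $u_{i,j}=g^j(f^i(a))$.

*From an extension to a tiling.* Suppose that $E_\lambda$ triggers no constraint. By group 3 and (2), there is a map $\tau$ respecting $V$ such that

$$\lambda(u_{i,j})=(i\bmod2,\ \tau(i,j),\ \tau(i,j-1)),\tag{3}$$

where $\tau(i,-1)=*$. By group 5, $E_\lambda$ contains $\mathit{Rec}(u_{i,0})$ for all $i$. So $s_0$ occurs infinitely often in the bottom row.

Fix $i$, and put $t=u_{i,0}$ and $p=i\bmod2$. By group 4, some model of $E_\lambda$ satisfies $M_p(t)$. In this model, $f(t)=g(t)$. Applying $g^j$ gives $u_{i+1,j}=u_{i,j+1}$ for all $j$. Also, $T_p$ holds at $g(t)$, and by its axiom it propagates along $g$ to all these elements. Hence $(\lambda(u_{i,j+1}),\lambda(u_{i+1,j}))$ is not a $p$-conflict, which means that $(\tau(i,j),\tau(i+1,j))\in H$.

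*From a tiling to an extension.* Given a recurring tiling, define $\lambda$ by (3), and label all other terms $\square$. By (2), groups 3 and 5 are not triggered. For group 4, we need a model of $E_\lambda$ and $M_p(t)$ for each $t=u_{i,0}$, where $p=i\bmod2$.

For every word $w$ over $\{f,g\}$, identify the terms $w(f(t))$ and $w(g(t))$. In the version with a nominal, identify $w(o)$ with them as well. These classes are pairwise disjoint, and $f$ and $g$ map each class into a class. Together with the remaining singletons, they form a congruence of the term algebra.

In the quotient, let $z_j$ be the class of $g^{j+1}(t)$ for $j\ge0$. Interpret the $P_\ell$ and $\mathit{Rec}$ by the image of $U_\lambda$, and put

$$A=\{t\},\qquad T_p=\{z_j:j\ge0\},\qquad T_{1-p}=\emptyset,\qquad B=A\cup T_p,$$

$$F=\{(t,z_0)\}\cup\{(z_j,z_{j+1}):j\ge0\}.$$

The role $F$ is functional. The only element of $A\sqcap B$ is $t$, and in the version with a nominal, its only successor $z_0$ is the class of $o$. The two Skolemized axioms and the propagation axioms hold.

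The only nonblank labels on $z_j$ are those of $u_{i,j+1}$, of parity $p$, and of $u_{i+1,j}$, of parity $1-p$. They form no $p$-conflict because $\tau$ respects $H$. So the structure satisfies $W\cup U_\lambda$ and $M_p(t)$, as required. ∎
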